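\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{\textbf{Quantum union bound for reordered measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum union bound of Khabbazi Oskouei, Mancini, and Wilde controls the
probability that a sequence of binary projective measurements fails. It weights
the error probability of the last measurement by $1+c$ and those of the others
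by at most $2+c+c^{-1}$, and it is known to be tight when the order is
prescribed. In this paper, we determine how far it can be improved when all
measurements but the last may be reordered. For every $c>0$, we find the
smallest replacement for $2+c+c^{-1}$ that is valid for any number of
measurements. A uniformly random order achieves it, and in the worst case no
order does better, even if it depends on the state and repeats measurements. The
minimum of this prefactor over $c$ is $2(e-1)$, rather than four. The proof
gives a sharp operator version of the Weierstrass product inequality, with
constant $e-1$. As an application, we find the optimal prefactor in an
inequality of Hayashi--Nagaoka type for sequential decoding of a fixed codebook.
For Gao's bound, in which no measurement is singled out, we show that the best
constant under reordering lies between $(e^{2}-1)/2$ and $2(e-1)$, and we leave
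its exact value open.
\end{abstract}

\section{Introduction}

If each of $L$ classical tests fails with probability $\varepsilon_{i}$, then
the union bound says that at least one of them fails with probability at most
$\sum_{i}\varepsilon_{i}$. The order of the tests plays no role. Quantum tests
disturb the system on which they act, and so the order does matter.

Concretely, let $\rho$ be a density operator, let $P_{1},\ldots,P_{L}$ be
projectors, and set
\begin{equation}
\varepsilon_{i}\equiv\Tr\{(I-P_{i})\rho\}.
\end{equation}
We perform the measurements $\{P_{i},I-P_{i}\}$ one after another, and we say
that the sequence fails if some outcome $I-P_{i}$ occurs. Gao \cite{G15} proved
that
\begin{equation}
1-\Tr\{P_{L}\cdots P_{1}\rho P_{1}\cdots P_{L}\}\leq4\sum_{i=1}^{L}\varepsilon_{i}.
\label{eq:gao}
\end{equation}
Khabbazi Oskouei, Mancini, and Wilde \cite[Theorem~1]{KMW19} refined this by
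singling out the last measurement. They showed that, for every $c>0$,
\begin{equation}
1-\Tr\{P_{L}\cdots P_{1}\rho P_{1}\cdots P_{L}\}\leq(1+c)\varepsilon_{L}
+(2+c+c^{-1})\sum_{i=2}^{L-1}\varepsilon_{i}+(2+c^{-1})\varepsilon_{1}.
\label{eq:kmw}
\end{equation}
O'Donnell and Venkateswaran \cite[Section~3.6]{OV21} then showed that both
\eqref{eq:gao} and \eqref{eq:kmw} are asymptotically tight.

Their example consists of qubit projectors that are tilted alternately to the
left and to the right of the state, and it relies on this alternation. In many
applications, however, the order is ours to choose. A sequential decoder can
test the codewords in any order, and a verifier can run a list of checks in any
order. This raises the question of how much of the prefactor $2+c+c^{-1}$ is due
to a badly chosen order and how much is unavoidable. We answer this question for
every $c>0$, for prefactors that do not depend on $L$.

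\section{Summary of results}

All operators below act on a separable Hilbert space. For $\alpha\in\{0,1\}$,
define
\begin{equation}
\phi_{\alpha}(x)\equiv\int_{0}^{1}(1-s)^{\alpha}e^{sx}\,ds,\qquad\text{so that}\qquad
\phi_{0}(x)=\frac{e^{x}-1}{x},\quad\phi_{1}(x)=\frac{e^{x}-1-x}{x^{2}}.
\label{eq:phi}
\end{equation}
Let $J_{0}\equiv[0,1]$ and $J_{1}\equiv[-3/4,1]$, and for $c>0$ let
\begin{equation}
B_{\alpha}(c)\equiv\max_{x\in J_{\alpha}}\left[2\phi_{\alpha}(x)
+c^{-1}(1-x)\phi_{\alpha}(x)^{2}\right].
\label{eq:B}
\end{equation}
The case $\alpha=1$ is needed only for the application to decoding. Our main
result consists of the following two theorems.

\begin{theorem}[Union bound for a random order]
\label{thm:main}Let $\rho$ be a density operator, let $P_{1},\ldots,P_{L}$ be
projectors, and let $c>0$. Let $T=P_{\pi(L-1)}\cdots P_{\pi(1)}$, where $\pi$ is
a uniformly random permutation of $\{1,\ldots,L-1\}$. Then
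\begin{equation}
1-\E\Tr\{P_{L}T\rho T^{\dag}\}\leq(1+c)\varepsilon_{L}
+B_{0}(c)\sum_{i=1}^{L-1}\varepsilon_{i}.
\end{equation}
\end{theorem}

\begin{theorem}[Optimality]
\label{thm:opt}Let $c>0$ and $B<B_{0}(c)$. Then there exist an integer $L$,
projectors $P_{1},\ldots,P_{L}$ on a finite-dimensional space, and a pure state
$\rho$ such that
\begin{equation}
1-\Tr\{P_{L}T\rho T^{\dag}\}>(1+c)\varepsilon_{L}+B\sum_{i=1}^{L-1}\varepsilon_{i}
\end{equation}
for every finite product $T$ of $P_{1},\ldots,P_{L-1}$ in which each of these
projectors appears at least once.
\end{theorem}

Thus an order drawn at random, with no knowledge of the state or of the
projectors, has the same worst-case prefactor as the best order chosen with full
knowledge of both. We show in Remark~\ref{rem:B} that $B_{0}(c)<2+c+c^{-1}$ for
all $c>0$ and that
\begin{equation}
B_{0}(c)=2(e-1)\ \text{ for }c\geq\tfrac{1}{2}(e-1)^{2},\qquad
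B_{0}(c)=c^{-1}+2+\tfrac{3}{5}c+O(c^{2})\ \text{ as }c\rightarrow0.
\label{eq:B-props}
\end{equation}
So reordering lowers the smallest available prefactor from $4$ to
$2(e-1)\approx3.44$. For small $c$, which is the regime of second-order coding
theorems, the two leading terms of $2+c+c^{-1}$ survive every reordering. Since
\eqref{eq:kmw} gives the first measurement a smaller weight, it can still be the
better bound when $L$ is very small.

The same methods apply when no measurement is singled out:

\begin{corollary}
\label{cor:all}Let $T=P_{\pi(L)}\cdots P_{\pi(1)}$, where $\pi$ is a uniformly
random permutation of $\{1,\ldots,L\}$, and let
$\lambda\equiv\sum_{i=1}^{L}\varepsilon_{i}$.
\begin{enumerate}
\item If $0<\lambda<1$, then
\begin{equation}
\E\Tr\{T\rho T^{\dag}\}\geq\E\left\vert\Tr\{T\rho\}\right\vert^{2}
\geq\left(\frac{1-\lambda e^{1-\lambda}}{1-\lambda}\right)^{2}.
\label{eq:fid}
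\end{equation}
For each such $\lambda$, there are examples in which
$|\Tr\{T\rho\}|^{2}$ is the same for all orders and tends to the right-hand side
as $L\rightarrow\infty$.

\item We have $1-\E\Tr\{T\rho T^{\dag}\}\leq2(e-1)\lambda$. For each
$C<(e^{2}-1)/2\approx3.19$, there is an example in which every order, with or
without repetitions, fails with probability larger than $C\lambda$.
\end{enumerate}
\end{corollary}

The middle quantity in \eqref{eq:fid} is the probability that all tests succeed
and that a purification of $\rho$ is afterward found intact. The bound improves
on the value $[(1-\lambda)/(1+\lambda)]^{2}$ obtained for the success
probability of a prescribed order in \cite{OV21}. The two constants in the
second part do not match, and so we do not determine the optimal replacement for
the factor of four in \eqref{eq:gao}.

We now turn to earlier work. Quantum union bounds weaker than \eqref{eq:gao}
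were proved in \cite{A06,S11}, and further proofs of \eqref{eq:gao} were given
in \cite{OV21} and \cite[Appendix~A]{CL26}. All of these hold for an arbitrary
order, so none of them can go below the factor of four. Bene Watts and Bostanci
\cite[Theorem~2]{BB22} obtained a factor of two for $L$ measurements drawn from
the list with replacement. That procedure skips a constant fraction of the tests
on average. Corollary~\ref{cor:all} shows that two is out of reach when every
test has to be performed.

Products of projectors in a random order have also been studied in optimization,
and this is where the work closest to our proofs is found. Our extremal example
is built from matrices analyzed by G\"{u}rb\"{u}zbalaban, Ozdaglar, Vanli, and
Wright \cite[Section~4.1]{GOVW18}, who found the number $e-1$ as a limiting ratio
of convergence rates for that particular family. What is new here is the matching
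inequality for arbitrary projectors. Sun, Luo, and Ye \cite{SLY15} bounded the
spectrum of an averaged product from below by $-1/3$, using induction on the
number of factors. Li and Sun \cite{LS26} combined such an induction with a
resolvent to show that a randomly ordered product contracts by \emph{at least} a
certain amount. Our auxiliary Lemma~\ref{lem:lower} is an estimate of their kind.
A union bound requires an estimate in the opposite direction, and this is the
content of Theorem~\ref{thm:op}.

The remaining sections are arranged as follows. Section~\ref{sec:proof} proves
Theorem~\ref{thm:main}, and Section~\ref{sec:opt} proves Theorem~\ref{thm:opt}
and Corollary~\ref{cor:all}. Section~\ref{sec:povm} treats positive
operator-valued measures (POVMs). Section~\ref{sec:app} gives applications to
sequential decoding and to projection algorithms, and Section~\ref{sec:concl}
lists open questions. A lemma about real functions is proved in
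Appendix~\ref{app:scalar}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We derive Theorem~\ref{thm:main} from an operator inequality for averaged
products. Fix $\alpha\in\{0,1\}$. Given projectors $P_{1},\ldots,P_{n}$ with
$n\geq0$, let $\pi$ be a uniformly random permutation of $\{1,\ldots,n\}$. Let
$K=n$ if $\alpha=0$, and let $K$ be uniform on $\{0,\ldots,n\}$ and independent
of $\pi$ if $\alpha=1$. We use the shorthand
\begin{equation}
Q_{i}\equiv I-P_{i},\qquad M\equiv\sum_{i=1}^{n}Q_{i},\qquad
T\equiv P_{\pi(K)}\cdots P_{\pi(1)},\qquad Y\equiv I-\E T.
\label{eq:shorthand}
\end{equation}
An empty product is $I$, and we identify scalars with multiples of $I$.
Reversing the first $K$ entries of $\pi$ shows that $T$ and $T^{\dag}$ have the
same distribution. Since $\Vert T\Vert\leq1$, it follows that $Y$ is
self-adjoint and $0\leq Y\leq2$.

We write $\phi\equiv\phi_{\alpha}$ and define three more functions of $x$:
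\begin{equation}
r\equiv\frac{\phi^{\prime}}{\phi},\qquad\beta\equiv\frac{\phi}{r},\qquad
z\equiv\frac{1}{r}-1+x.
\label{eq:rbz}
\end{equation}
They are positive on $J_{\alpha}$ (see Lemma~\ref{lem:scalar}). They are chosen
so that $\lambda\mapsto\beta/(z+\lambda)$ is tangent to
$\lambda\mapsto\phi(1-\lambda)$ at $\lambda=1-x$.

\begin{theorem}
\label{thm:op}For $\alpha\in\{0,1\}$, any projectors $P_{1},\ldots,P_{n}$, and
every $x\in J_{\alpha}$,
\begin{equation}
Y\leq\beta(x)\,M\,(z(x)+M)^{-1}.
\label{eq:op}
\end{equation}
In particular, taking $x=1$ gives $Y\leq\phi_{\alpha}(1)M$.
\end{theorem}

We prove Theorem~\ref{thm:op} by induction on $n$, with the help of four lemmas.
Let $M_{i}\equiv M-Q_{i}$, and let $Y_{i}$ denote the operator $Y$ of the family
from which $P_{i}$ has been removed.

\begin{lemma}
\label{lem:rec}For $n\geq1$,
\begin{equation}
(n+\alpha)Y=M+\sum_{i=1}^{n}\left(I-\tfrac{1}{2}Q_{i}\right)Y_{i}
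\left(I-\tfrac{1}{2}Q_{i}\right)-\frac{1}{4}\sum_{i=1}^{n}Q_{i}Y_{i}Q_{i}.
\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
The event that $K\geq1$ and $\pi(1)=i$ has probability $1/(n+\alpha)$.
Conditioned on it, the mean of $T$ is $(I-Y_{i})P_{i}$. If $K=0$, then $I-T=0$.
Hence
\begin{equation}
(n+\alpha)Y=\sum_{i}\left[I-(I-Y_{i})P_{i}\right]=M+\sum_{i}(Y_{i}-Y_{i}Q_{i}).
\end{equation}
Averaging this with its adjoint replaces the summand by
$Y_{i}-\frac{1}{2}(Y_{i}Q_{i}+Q_{i}Y_{i})$. Completing the square gives
\eqref{eq:rec}.
\end{proof}

The next lemma evaluates the first sum in \eqref{eq:rec} when $Y_{i}$ is replaced
by an operator of the form appearing in \eqref{eq:op}. The result is a function
of $M$, apart from one positive term.

\begin{lemma}
\label{lem:res}Let $n\geq1$, let $z$ be any positive number, and set
\begin{equation}
R\equiv(z+M)^{-1},\qquad W\equiv R-\tfrac{1}{2},\qquad
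F_{i}\equiv M_{i}(z+M_{i})^{-1},\qquad\Theta\equiv\sum_{i=1}^{n}Q_{i}F_{i}Q_{i}.
\end{equation}
Then $0\leq\Theta\leq M$ and
\begin{equation}
\sum_{i=1}^{n}\left(I-\tfrac{1}{2}Q_{i}\right)F_{i}\left(I-\tfrac{1}{2}Q_{i}\right)
=nMR-M+(1+z)MR(I-R)+W\Theta W.
\label{eq:res}
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\Theta$ follow from $0\leq F_{i}\leq I$. Since
$(z+M_{i})R=I-Q_{i}R$, we have
\begin{equation}
I-\tfrac{1}{2}Q_{i}=(z+M_{i})R+Q_{i}W.
\end{equation}
We substitute this expression to the right of $F_{i}$ and its adjoint to the
left. The $i$th summand in \eqref{eq:res} becomes
\begin{equation}
RM_{i}(z+M_{i})R+RM_{i}Q_{i}W+WQ_{i}M_{i}R+WQ_{i}F_{i}Q_{i}W.
\label{eq:summand}
\end{equation}
The last term sums to $W\Theta W$. Because $Q_{i}^{2}=Q_{i}$,
\begin{equation}
\sum_{i}M_{i}=(n-1)M,\quad\sum_{i}M_{i}^{2}=(n-2)M^{2}+M,\quad
\sum_{i}M_{i}Q_{i}=\sum_{i}Q_{i}M_{i}=M^{2}-M.
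\end{equation}
The operators $M$, $R$, and $W$ commute, and so the first three terms of
\eqref{eq:summand} sum to
\begin{align}
& MR^{2}\left[(n-1)z+(n-2)M+1\right]+M(M-1)R(2R-1)\nonumber\\
& \qquad=MR^{2}\left[n(z+M)-(1+z)\right]-M(M-1)R\\
& \qquad=nMR-(1+z)MR^{2}-M+(1+z)MR.
\end{align}
The last step uses $(M-1)R=I-(1+z)R$.
\end{proof}

The term $W\Theta W$ has the wrong sign for an upper bound on $Y$, and estimating
it by $WMW$ would lose the sharp constant. We will cancel part of it against the
negative sum in \eqref{eq:rec}. For this we need a rough \emph{lower} bound on
$Y$, which may be compared with \cite[Proposition~4.1]{LS26}.

\begin{lemma}
\label{lem:lower}If $z>0$ satisfies $z-z^{-1}\geq\alpha$, then
$Y\geq\frac{1}{2}M(z+M)^{-1}$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, both sides vanish. For $n\geq1$, we apply
$Y_{i}\geq\frac{1}{2}F_{i}$ in the first sum of \eqref{eq:rec} and $Y_{i}\leq2$
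in the second. By Lemma~\ref{lem:res} and $W\Theta W\geq0$,
\begin{align}
(n+\alpha)Y & \geq M+\tfrac{1}{2}\left[nMR-M+(1+z)MR(I-R)\right]-\tfrac{1}{2}M\\
& =\tfrac{1}{2}MR\left[n+(1+z)(I-R)\right].
\end{align}
Since $R\leq z^{-1}$, we have $(1+z)(I-R)\geq z-z^{-1}\geq\alpha$, and the claim
follows.
\end{proof}

The last lemma collects what we need about the functions in \eqref{eq:rbz}. Its
proof is in Appendix~\ref{app:scalar}.

\begin{lemma}
\label{lem:scalar}For $\alpha\in\{0,1\}$ and $x\in J_{\alpha}$, we have
$\beta>1$, $z>0$, $z-z^{-1}\geq\alpha$, and
\begin{align}
\beta(1+z)-2(\beta-1)/r & =\alpha\beta+x\beta^{\prime},\label{eq:id1}\\
\beta(1+z)-(\beta-1)/r^{2} & =x\beta z^{\prime},\label{eq:id2}\\
\frac{\beta r^{2}}{\beta-1}+2\beta(2r-1)^{2} & <1.\label{eq:slack}
\end{align}
Furthermore, $2r(1-x)\geq1$ at the left endpoint of $J_{\alpha}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
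Let $H(x)$ denote the right-hand side of \eqref{eq:op}. For $n=0$, both sides
vanish. Let $n\geq1$, and suppose that the theorem holds for $n-1$ projectors and
all $x\in J_{\alpha}$. Fix $x\in J_{\alpha}$, and use the notation of
Lemma~\ref{lem:res} with $z=z(x)$.

Lemma~\ref{lem:lower} and the induction hypothesis give
$\frac{1}{2}F_{i}\leq Y_{i}\leq\beta F_{i}$. Inserting the upper bound in the
first sum of \eqref{eq:rec} and the lower bound in the second, we obtain
\begin{equation}
(n+\alpha)Y\leq n\beta MR+M\left[1-\beta+\beta(1+z)R(I-R)\right]
+\beta W\Theta W-\tfrac{1}{8}\Theta.
\label{eq:step1}
\end{equation}

Set $p\equiv\beta r^{2}/(\beta-1)$. By \eqref{eq:slack}, we have $0<p<1$ and
$\beta(r-\frac{1}{2})^{2}\leq(1-p)/8$. Write $W=(R-r)+(r-\frac{1}{2})$. Any two
vectors satisfy
$\Vert u+v\Vert^{2}\leq p^{-1}\Vert u\Vert^{2}+(1-p)^{-1}\Vert v\Vert^{2}$.
Applying this to the two parts of $\Theta^{1/2}W|\psi\rangle$, for arbitrary
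$|\psi\rangle$, gives
\begin{equation}
\beta W\Theta W\leq\frac{\beta}{p}(R-r)\Theta(R-r)
+\frac{\beta(r-\frac{1}{2})^{2}}{1-p}\Theta
\leq(\beta-1)M(I-R/r)^{2}+\tfrac{1}{8}\Theta.
\label{eq:step2}
\end{equation}
The second inequality uses $\Theta\leq M$ in the first term. When we combine
\eqref{eq:step1} and \eqref{eq:step2}, the operator $\Theta$ cancels:
\begin{align}
(n+\alpha)Y & \leq n\beta MR+\left[\beta(1+z)-\frac{2(\beta-1)}{r}\right]MR
-\left[\beta(1+z)-\frac{\beta-1}{r^{2}}\right]MR^{2}\\
& =(n+\alpha)\beta MR+x\left[\beta^{\prime}MR-\beta z^{\prime}MR^{2}\right]
\label{eq:step3}\\
& =(n+\alpha)H(x)+xH^{\prime}(x).\label{eq:step4}
\end{align}
Here \eqref{eq:step3} follows from \eqref{eq:id1} and \eqref{eq:id2}.

The inequality \eqref{eq:step4} holds at every point of $J_{\alpha}$, and in
particular at $sx$ for $s\in[0,1]$. Since $H$ is continuously differentiable in
operator norm,
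\begin{equation}
H(x)=\int_{0}^{1}\frac{d}{ds}\left[s^{n+\alpha}H(sx)\right]ds
\geq\int_{0}^{1}(n+\alpha)s^{n+\alpha-1}Y\,ds=Y.
\end{equation}
This completes the induction. For the last claim, note that
$H(x)\leq(\beta/z)M$ and that $\beta/z=\phi$ at $x=1$.
\end{proof}

It remains to account for the last measurement. Theorem~\ref{thm:main} follows
from the next proposition by taking $\alpha=0$, $n=L-1$, and $P=P_{L}$, and
evaluating both sides in the state $\rho$.

\begin{proposition}
\label{prop:last}Let $\alpha\in\{0,1\}$, and let $T$ and $M$ be as in
\eqref{eq:shorthand}. For every projector $P$ and every $c>0$,
\begin{equation}
I-\E\{T^{\dag}PT\}\leq(1+c)(I-P)+B_{\alpha}(c)M.
\label{eq:last}
\end{equation}
\end{proposition}

\begin{proof}
Let $Q\equiv I-P$ and $\Delta\equiv I-T$. Then
$I-T^{\dag}PT=Q+P\Delta+\Delta^{\dag}P-\Delta^{\dag}P\Delta$. Dropping the last
term and taking expectations gives
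\begin{equation}
I-\E\{T^{\dag}PT\}\leq Q+2Y-QY-YQ\leq(1+c)Q+2Y+c^{-1}Y^{2},
\label{eq:Y2}
\end{equation}
where the second inequality follows from $(cQ+Y)^{2}\geq0$.

Fix $x\in J_{\alpha}$. Theorem~\ref{thm:op} says that
$\beta-Y\geq\beta z(z+M)^{-1}$. Hence the spectrum of $Y$ lies in $[0,\beta)$.
Inversion reverses the order of positive invertible operators, and so
\begin{equation}
M\geq\beta z(\beta-Y)^{-1}-z=zY(\beta-Y)^{-1}.
\label{eq:inverted}
\end{equation}
For $y\in[0,\beta)$ we have $(2c+y)(\beta-y)\leq(\beta+2c)^{2}/4$. By the
functional calculus and \eqref{eq:inverted},
\begin{equation}
2Y+c^{-1}Y^{2}\leq\frac{(\beta+2c)^{2}}{4c}Y(\beta-Y)^{-1}
\leq\frac{(\beta+2c)^{2}}{4cz}M.
\label{eq:any-x}
\end{equation}

We now choose $x$. Let $\gamma(x)\equiv\beta/2-(1-x)\phi$. By the last claim of
Lemma~\ref{lem:scalar}, $\gamma\leq0$ at the left endpoint of $J_{\alpha}$, while
$\gamma(1)=\beta(1)/2$. If $c\leq\beta(1)/2$, then by continuity there is an
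$x\in J_{\alpha}$ with $\gamma(x)=c$. Since $\beta=(z+1-x)\phi$, at this point we
have $\beta+2c=2z\phi$ and $z\phi=2c+(1-x)\phi$. Therefore
\begin{equation}
\frac{(\beta+2c)^{2}}{4cz}=\frac{z\phi^{2}}{c}=2\phi+c^{-1}(1-x)\phi^{2}
\leq B_{\alpha}(c).
\end{equation}
For $c=\beta(1)/2$ we may take $x=1$, which gives
\begin{equation}
2Y+c^{-1}Y^{2}\leq2\phi(1)M.
\label{eq:large-c}
\end{equation}
The left-hand side decreases with $c$, so \eqref{eq:large-c} holds for all
$c\geq\beta(1)/2$. As $2\phi(1)\leq B_{\alpha}(c)$, this covers the remaining
values of $c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}
\label{sec:opt}

We need an example that is equally bad in every order. We obtain one from
equiangular vectors, whose Gram matrices (for $x>0$ below) are those studied in
\cite{GOVW18}.

Fix $n\geq2$ and $x\in[-3/4,1)$, and set $\lambda\equiv1-x$ and
$g\equiv x/(n-1)$. The $n\times n$ matrix with unit diagonal and all other
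entries equal to $-g$ has the positive eigenvalues $\lambda$ and $1+g$. It is
therefore the Gram matrix of real unit vectors
$|v_{1}\rangle,\ldots,|v_{n}\rangle$. Define
\begin{equation}
P_{i}\equiv I-|v_{i}\rangle\langle v_{i}|,\qquad
|u\rangle\equiv\frac{1}{\sqrt{n\lambda}}\sum_{i=1}^{n}|v_{i}\rangle.
\label{eq:example}
\end{equation}
Then $|u\rangle$ is a unit vector, $\langle v_{i}|u\rangle=\sqrt{\lambda/n}$, and
$\langle u|M|u\rangle=\lambda$.

\begin{lemma}
\label{lem:example}Let $T$ be a finite product of the projectors in
\eqref{eq:example} in which exactly $k$ distinct indices occur. If no index is
repeated, then
\begin{equation}
1-\langle u|T|u\rangle=\frac{\lambda}{n}\sum_{j=0}^{k-1}(1+g)^{j},\qquad
1-\Vert T|u\rangle\Vert^{2}=\frac{\lambda}{n}\sum_{j=0}^{k-1}(1+g)^{2j}.
\label{eq:example-values}
\end{equation}
If $x\geq0$ and repetitions are allowed, then both relations hold with $\geq$ in
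place of $=$.
\end{lemma}

\begin{proof}
Apply the factors to $|u\rangle$ one at a time. Let $|\varphi\rangle$ be the
current vector, and let $a_{l}\equiv\langle v_{l}|\varphi\rangle$. Initially
every $a_{l}$ equals $a\equiv\sqrt{\lambda/n}$. Applying $P_{i}$ subtracts
$a_{i}|v_{i}\rangle$ from $|\varphi\rangle$. This lowers
$\langle u|\varphi\rangle$ by $aa_{i}$ and lowers
$\langle\varphi|\varphi\rangle$ by $a_{i}^{2}$. It replaces $a_{l}$ by
$a_{l}+ga_{i}$ for $l\neq i$, and it sets $a_{i}$ to zero.

Without repetitions, it follows by induction that every unused index has
$a_{l}=a(1+g)^{j}$ after $j$ steps. This gives \eqref{eq:example-values}. If
$g\geq0$ and repetitions are allowed, then all $a_{l}$ stay non-negative, so no
step increases $\langle u|\varphi\rangle$. Moreover, once $j$ distinct indices
have been used, every unused index has $a_{l}\geq a(1+g)^{j}$. Counting only the
first occurrence of each index gives the two inequalities.
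\end{proof}

For $K$ as in Section~\ref{sec:proof} and $0\leq j<n$, the probability
$\Pr\{K>j\}$ equals one if $\alpha=0$ and $(n-j)/(n+1)$ if $\alpha=1$. By
convergence of Riemann sums,
\begin{equation}
\phi_{\alpha,n}\equiv\frac{1}{n}\sum_{j=0}^{n-1}\Pr\{K>j\}(1+g)^{j}
\longrightarrow\phi_{\alpha}(x)\qquad\text{as }n\rightarrow\infty.
\label{eq:riemann}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We carry out the construction for both values of $\alpha$, since the case
$\alpha=1$ is needed in Section~\ref{sec:app}. Let $B<B_{\alpha}(c)$. By
continuity and \eqref{eq:riemann}, we can choose $x\in J_{\alpha}$ with $x<1$,
and then $n$, such that
\begin{equation}
\delta\equiv2\phi_{\alpha,n}+c^{-1}\lambda\phi_{\alpha,n}^{2}-B>0.
\end{equation}
Set $L\equiv n+1$ and $\mu\equiv\lambda\phi_{\alpha,n}/c$. Adjoin a unit vector
$|0\rangle$ orthogonal to all of the $|v_{i}\rangle$, and define
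\begin{equation}
|\psi_{\theta}\rangle\equiv\cos\theta\,|0\rangle+\sin\theta\,|u\rangle,\qquad
\rho\equiv|\psi_{\theta}\rangle\langle\psi_{\theta}|,\qquad
P_{L}\equiv|\psi_{(1+\mu)\theta}\rangle\langle\psi_{(1+\mu)\theta}|.
\label{eq:example-2}
\end{equation}
Then $\varepsilon_{L}=\sin^{2}(\mu\theta)$ and
$\sum_{i<L}\varepsilon_{i}=\lambda\sin^{2}\theta$.

Let $T$ be any product of $P_{1},\ldots,P_{n}$, and let
$y_{T}\equiv1-\langle u|T|u\rangle\in[0,2]$. Both $T$ and $T^{\dag}$ fix
$|0\rangle$, and so
\begin{align}
1-\Tr\{P_{L}T\rho T^{\dag}\}
& =1-\left[\cos(\mu\theta)-y_{T}\sin\theta\sin((1+\mu)\theta)\right]^{2}\\
& =\left[\mu^{2}+2(1+\mu)y_{T}\right]\theta^{2}+O(\theta^{4}),
\end{align}
where the error term is uniform in $T$. By the choice of $\mu$, we have
$2(1+\mu)\lambda\phi_{\alpha,n}-c\mu^{2}-B\lambda=\lambda\delta$. It follows that
\begin{multline}
1-\Tr\{P_{L}T\rho T^{\dag}\}-(1+c)\varepsilon_{L}-B\sum_{i<L}\varepsilon_{i}\\
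=\left[\lambda\delta+2(1+\mu)(y_{T}-\lambda\phi_{\alpha,n})\right]\theta^{2}
+O(\theta^{4}).
\label{eq:excess}
\end{multline}

Now take $\alpha=0$, so that $x\geq0$. If $T$ contains every index, then
$y_{T}\geq\lambda\phi_{0,n}$ by Lemma~\ref{lem:example}. Hence one sufficiently
small $\theta>0$ makes \eqref{eq:excess} positive for all such $T$.
\end{proof}

\begin{remark}
\label{rem:B}\normalfont We can now verify the properties of $B_{0}$ stated
earlier. For $x\in[0,1]$, let $w\equiv2/(2-x)$. Comparing power series gives
$\phi_{0}(x)\leq w$, with equality only at $x=0$. Since
\begin{equation}
2w+c^{-1}(1-x)w^{2}=2+c+c^{-1}-c^{-1}(w-1-c)^{2}
\end{equation}
and $w=1$ at $x=0$, we get $B_{0}(c)<2+c+c^{-1}$. The same comparison shows that
the right-hand side of \eqref{eq:fid} exceeds $[(1-\lambda)/(1+\lambda)]^{2}$.

For $\alpha=0$, we have $\beta(1)=(e-1)^{2}$. If $c\geq(e-1)^{2}/2$, then
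\eqref{eq:large-c} shows that Theorem~\ref{thm:main} holds with the prefactor
$2(e-1)$. Theorem~\ref{thm:opt} then forces $B_{0}(c)\leq2(e-1)$, and $x=1$ in
\eqref{eq:B} gives equality.

Finally, $(1-x)\phi_{0}^{2}\leq(1-x)w^{2}\leq1-x^{2}/4$, so any maximizer in
\eqref{eq:B} is $O(c)$ as $c\rightarrow0$. The expansion in \eqref{eq:B-props}
follows from $2\phi_{0}=2+x+O(x^{2})$ and
$(1-x)\phi_{0}^{2}=1-\frac{5}{12}x^{2}+O(x^{3})$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Take $\alpha=0$ and $n=L$, so that $\Tr\{M\rho\}=\lambda$. For the first part,
apply Theorem~\ref{thm:op} with $x=1-\lambda$. The function
$t\mapsto\beta t/(z+t)$ is concave, and so Jensen's inequality gives
\begin{equation}
\E\Tr\{T\rho\}\geq1-\frac{\beta\lambda}{z+\lambda}=1-\lambda\phi_{0}(1-\lambda)
=\frac{1-\lambda e^{1-\lambda}}{1-\lambda}\geq0.
\label{eq:overlap}
\end{equation}
Both inequalities in \eqref{eq:fid} now follow from the Cauchy--Schwarz
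inequality. In the example \eqref{eq:example} with
$\rho=|u\rangle\langle u|$, every order has
$\Tr\{T\rho\}=1-\lambda\phi_{0,n}$. By \eqref{eq:riemann}, this tends to the
lower bound in \eqref{eq:overlap}.

For the second part, the first inequality in \eqref{eq:Y2} with $P=I$ gives
$I-\E\{T^{\dag}T\}\leq2Y\leq2(e-1)M$. In the example just used, Lemma~\ref{lem:example}
shows that every sequence containing all of the tests fails with probability at
least $\frac{\lambda}{n}\sum_{j<n}(1+g)^{2j}$. After division by $\lambda$, this
tends to $(e^{2x}-1)/(2x)$ as $n\rightarrow\infty$. It remains to take $x$ close
to one.
\end{proof}

\section{Generalization to POVMs}
\label{sec:povm}

Our bounds extend to binary POVMs by Naimark dilation, as in \cite{W13} and
\cite[Section~4]{KMW19}. Let $0\leq\Lambda_{i}\leq I$ for $i\in\{1,\ldots,L\}$.
Adjoin $L$ probe qubits in the state
$|\overline{0}\rangle\equiv|0\rangle^{\otimes L}$. Let $P_{i}$ act on the system
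and the $i$th probe as the block matrix
\begin{equation}
P_{i}\equiv
\begin{pmatrix}
\Lambda_{i} & \sqrt{\Lambda_{i}(I-\Lambda_{i})}\\
\sqrt{\Lambda_{i}(I-\Lambda_{i})} & I-\Lambda_{i}
\end{pmatrix}.
\end{equation}
This is a projector, and
$\langle\overline{0}|P_{i}|\overline{0}\rangle=\Lambda_{i}$. Hence
Theorem~\ref{thm:main} and the bounds of Corollary~\ref{cor:all} hold for this
implementation of the measurements, with
$\varepsilon_{i}=\Tr\{(I-\Lambda_{i})\rho\}$.

The dilation also yields a statement that does not mention probes. For numbers
$t_{i}\in[0,1]$, the Weierstrass product inequality says that
$\prod_{i}t_{i}\geq1-\sum_{i}(1-t_{i})$. Its operator version is as follows.

\begin{corollary}
\label{cor:weierstrass}If $0\leq\Lambda_{i}\leq I$ for all $i$, then
\begin{equation}
\frac{1}{L!}\sum_{\pi}\Lambda_{\pi(L)}\cdots\Lambda_{\pi(1)}
\geq I-(e-1)\sum_{i=1}^{L}(I-\Lambda_{i}).
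\end{equation}
No constant smaller than $e-1$ is valid for all $L$, even for projectors.
\end{corollary}

\begin{proof}
Different projectors $P_{i}$ act on different probes, and so
\begin{equation}
\langle\overline{0}|P_{\pi(L)}\cdots P_{\pi(1)}|\overline{0}\rangle
=\Lambda_{\pi(L)}\cdots\Lambda_{\pi(1)}.
\end{equation}
The inequality is therefore the compression of $Y\leq(e-1)M$. In the example
\eqref{eq:example}, we have
$\langle u|Y|u\rangle/\langle u|M|u\rangle=\phi_{0,n}$. This tends to $e-1$ as
$n\rightarrow\infty$ and then $x\rightarrow1$.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Sequential decoding of a fixed codebook}

Suppose that a receiver holds one of the states $\rho_{1},\ldots,\rho_{L}$ and
has a projector $\Pi_{m}$ that tests for each message $m$. A sequential decoder
\cite{GLM12,S11,W13} performs the measurements $\{\Pi_{i},I-\Pi_{i}\}$ in some
order $\sigma$ and outputs the first message whose test accepts. Its POVM element
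for message $m$ is
\begin{equation}
D_{m}^{\sigma}\equiv T_{m,\sigma}^{\dag}\Pi_{m}T_{m,\sigma},
\end{equation}
where $T_{m,\sigma}$ is the ordered product of the projectors $I-\Pi_{i}$ that
precede $m$ in $\sigma$. The receiver cannot choose the position of the correct
test, and this leads to the case $\alpha=1$.

\begin{theorem}
\label{thm:decoder}Let $\Pi_{1},\ldots,\Pi_{L}$ be projectors, let $\sigma$ be a
uniformly random order, and let $c>0$. Then, for every $m$,
\begin{equation}
I-\E D_{m}^{\sigma}\leq(1+c)(I-\Pi_{m})+B_{1}(c)\sum_{i\neq m}\Pi_{i}.
\label{eq:decoder}
\end{equation}
Conversely, for every $B<B_{1}(c)$, there exist $L$, projectors $\Pi_{m}$, and
pure states $\rho_{m}$ such that every permutation $\sigma$ satisfies
\begin{equation}
\sum_{m=1}^{L}\Tr\{(I-D_{m}^{\sigma})\rho_{m}\}>\sum_{m=1}^{L}
\Big[(1+c)\Tr\{(I-\Pi_{m})\rho_{m}\}+B\sum_{i\neq m}\Tr\{\Pi_{i}\rho_{m}\}\Big].
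\label{eq:decoder-converse}
\end{equation}
Furthermore, $B_{1}(c)\leq2(e-2)+0.28\,c^{-1}$.
\end{theorem}

\begin{proof}
The number of tests that precede $m$ is uniform on $\{0,\ldots,L-1\}$ and is
independent of the relative order of the other tests. So \eqref{eq:decoder} is
Proposition~\ref{prop:last} with $\alpha=1$, applied to $P=\Pi_{m}$ and the
$n=L-1$ projectors $I-\Pi_{i}$ with $i\neq m$.

For the converse, take the direct sum of $L$ copies of the example
\eqref{eq:example-2} with $\alpha=1$. Let $\rho_{m}$ be the state $\rho$ in the
$m$th copy. On that copy, let $\Pi_{m}$ act as $P_{L}$, and let the other $n$
tests act as $|v_{1}\rangle\langle v_{1}|,\ldots,|v_{n}\rangle\langle v_{n}|$.
Fix $\sigma$. As $m$ varies, the number of tests that precede $m$ takes each
value in $\{0,\ldots,n\}$ once. By Lemma~\ref{lem:example}, the corresponding
values of $y_{T}$ have mean $\lambda\phi_{1,n}$. By \eqref{eq:excess}, the
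left-hand side of \eqref{eq:decoder-converse} then exceeds the right-hand side by
$L\lambda\delta\theta^{2}+O(\theta^{4})$, uniformly in $\sigma$. This is positive
for small $\theta>0$.

For the last claim, Theorem~\ref{thm:op} gives $Y\leq(e-2)M$. Also,
\eqref{eq:inverted} and $y(\beta-y)\leq\beta^{2}/4$ give
$Y^{2}\leq\beta^{2}M/(4z)$. At $x=-3/4$, we have $\beta<1.35$ and $z>1.65$ by
\eqref{eq:numbers}, so that $Y^{2}\leq0.28M$. By \eqref{eq:Y2}, the inequality
\eqref{eq:decoder} holds with the prefactor $2(e-2)+0.28\,c^{-1}$. By the
converse, this prefactor is at least $B_{1}(c)$.
\end{proof}

The Hayashi--Nagaoka inequality \cite[Lemma~2]{HN03} gives a bound of the form
\eqref{eq:decoder} for the square-root measurement, with the prefactor
$2+c+c^{-1}$. Averaging \eqref{eq:kmw} over the position of the correct test
gives half of that prefactor. The last claim of Theorem~\ref{thm:decoder} shows
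that $B_{1}(c)$ is smaller than both for every $c>0$.
Theorem~\ref{thm:decoder} concerns sequential decoders built from given tests,
and we claim no new coding rates from it. For random codes with an unrestricted
decoder, Cheng \cite{C23} has proved a stronger one-shot bound.

\subsection{Projection algorithms}

The authors of \cite{KMW19} asked whether their bound has uses in the analysis of
projection algorithms. The reordered bound has one. Let $A$ be a real positive
definite $n\times n$ matrix with unit diagonal and smallest eigenvalue
$\lambda<1$. Exact minimization of the quadratic form of $A$ along the $i$th
coordinate is the linear map $I-|i\rangle\langle i|A$. One sweep of randomly
permuted coordinate descent applies these $n$ maps in a uniformly random order.

\begin{corollary}
The expected iteration matrix of one sweep has spectral radius at least
\begin{equation}
\frac{1-\lambda e^{1-\lambda}}{1-\lambda}\geq1-(e-1)\lambda.
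\label{eq:radius}
\end{equation}
\end{corollary}

\begin{proof}
Conjugation by $A^{1/2}$ turns the $i$th map into the projector
$P_{i}=I-A^{1/2}|i\rangle\langle i|A^{1/2}$, and these projectors have $M=A$. The
expected iteration matrix is thus similar to the self-adjoint matrix $\E T$.
Apply \eqref{eq:overlap} to an eigenvector of $A$ with eigenvalue $\lambda$, and
use $\phi_{0}(1-\lambda)\leq e-1$.
\end{proof}

The spectral radius computed in \cite[Eq.~(27)]{GOVW18} tends to the left-hand
side of \eqref{eq:radius} as $n\rightarrow\infty$. So the matrices of that paper
are asymptotically the most favorable ones for a given $\lambda$, as measured by
the convergence rate of the expected iterate.

\section{Conclusion}
\label{sec:concl}

We have found the optimal $L$-independent prefactor in the tunable quantum union
bound when all measurements but the last can be reordered, together with its
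counterpart for sequential decoding. In both cases a uniformly random order is
optimal in the worst case, and equiangular tests are extremal.

Two questions remain open. The first is the exact constant in Gao's bound under
reordering, which Corollary~\ref{cor:all} places between $(e^{2}-1)/2$ and
$2(e-1)$. We conjecture that the lower value is correct. To prove this along the
present lines, one would need a lower bound on the term
$\E\{\Delta^{\dag}\Delta\}$ that we dropped in \eqref{eq:Y2}. The second question
is whether the example \eqref{eq:example} is extremal for each fixed $L$, and not
only in the limit.

\appendix

\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

We first prove the two identities. Integrating
$\frac{d}{ds}[(1-s)^{\alpha+1}e^{sx}]$ over $[0,1]$ gives
$x\phi^{\prime}+(\alpha+1)\phi=1+x\phi$. Since $\phi=\beta r$, this reads
\begin{equation}
xr=\frac{1}{\phi}+x-\alpha-1=\frac{1}{\beta r}+x-\alpha-1.
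\label{eq:ode}
\end{equation}
We have $(1/\phi)^{\prime}=-1/\beta$, and so differentiating \eqref{eq:ode} gives
$xr^{\prime}=1-\beta^{-1}-r$. Using $1+z=r^{-1}+x$, we find that
\begin{align}
\frac{x\beta^{\prime}}{\beta} & =xr-\frac{xr^{\prime}}{r}
=x-\alpha+\frac{2}{\beta r}-\frac{1}{r}=1+z-\frac{2(\beta-1)}{\beta r}-\alpha,\\
xz^{\prime} & =x-\frac{xr^{\prime}}{r^{2}}=1+z-\frac{\beta-1}{\beta r^{2}}.
\end{align}
These are \eqref{eq:id1} and \eqref{eq:id2}.

Next we show that $r$, $\beta$, and $z$ are non-decreasing in $x$. Let $S$ be a
random variable on $[0,1]$ with density
$f(s)\equiv(1-s)^{\alpha}e^{sx}/\phi(x)$. Then $r=\E S>0$ and
$r^{\prime}=\operatorname{Var}S\geq0$. Since
\begin{equation}
\beta^{\prime}/\beta=r-r^{\prime}/r,\qquad z^{\prime}=1-r^{\prime}/r^{2},
\end{equation}
it suffices to prove $r^{\prime}\leq r^{2}$, that is,
$\E\{S^{2}\}\leq2(\E S)^{2}$. This is a classical property of distributions with
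increasing hazard rate, and we include the argument. Let $G(s)\equiv\Pr\{S>s\}$.
For $s\in[0,1)$, the ratio
\begin{equation}
\frac{G(s)}{f(s)}=\int_{0}^{1-s}\left(1-\frac{v}{1-s}\right)^{\alpha}e^{vx}\,dv
\end{equation}
decreases in $s$. So $\ln G$ is concave on $[0,1)$ and vanishes at zero. Hence
$G(s+v)\leq G(s)G(v)$ for all $s,v\geq0$. Integrating over $s$ and $v$ gives
$\frac{1}{2}\E\{S^{2}\}\leq(\E S)^{2}$.

The remaining claims now follow from the values at the endpoints.

\emph{Case $\alpha=0$.} At $x=0$, we have $(r,\beta,z)=(1/2,2,1)$, so that
$2r(1-x)=1$. At $x=1$, we have $r=1/(e-1)<3/5$ and $\beta=(e-1)^{2}<3$. Thus
$z\geq1$, $r\in[1/2,3/5]$, and $\beta\in[2,3]$ on $J_{0}$. The left-hand side of
\eqref{eq:slack} is at most $2(3/5)^{2}+6(1/5)^{2}=24/25$.

\emph{Case $\alpha=1$.} At $x=0$, we have $(r,\beta,z)=(1/3,3/2,2)$. At $x=1$, we
have $r=(3-e)/(e-2)<2/5$ and $\beta=(e-2)^{2}/(3-e)<2$. At $x=-3/4$, we have
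$\phi=\frac{16}{9}(e^{-3/4}-\frac{1}{4})=0.39531\ldots$, and \eqref{eq:ode} gives
$r=0.29385\ldots$. Hence
\begin{equation}
0.293<r<0.294,\qquad4/3<\beta<1.35,\qquad z>1.65\qquad\text{at }x=-3/4.
\label{eq:numbers}
\end{equation}
In particular, $2r(1-x)>1$ at this point, and $z-z^{-1}>1$ on all of $J_{1}$.

On $[-3/4,0]$, we have $r\in[0.293,1/3]$ and $\beta\in[4/3,3/2]$. There the
left-hand side of \eqref{eq:slack} is at most $4(1/3)^{2}+3(0.414)^{2}<0.96$. On
$[0,1]$, we have $r\in[1/3,2/5]$ and $\beta\in[3/2,2]$. There it is at most
$3(2/5)^{2}+4(1/3)^{2}<0.93$. This completes the proof of
Lemma~\ref{lem:scalar}.

\end{document}
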